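# A Short Proof of the Cross-Prediction Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-prediction, introduced by Zrnic and Candès, uses one labeled sample both to train predictive models and to correct their errors. Its confidence sets rest on a central limit theorem for the gradient of a debiased loss and for the minimizer of that loss. The existing proof for the minimizer follows the empirical-process theory of M-estimators, which requires chaining and a separate rate argument. We give a proof from two elementary inequalities, each proved here in a few lines: a variance bound for averages in $L^p$, and a bound on a function by its difference quotients. A single weighted norm controls the remainder at all scales, so the rate and the limit law follow together. The proof allows nonsmooth losses and uses neither convexity nor a Hessian for the imputed losses. We also make explicit the uniformity over models that the original statement leaves implicit, and show that the theorem fails without it.

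## 1 Introduction

Predicted labels are often far cheaper than measured ones, but inference based on them has to account for their errors. Prediction-powered inference [1] does so when the model is trained in advance. Cross-prediction [17] removes that requirement: it fits one model per fold of the labeled data and debiases each model on the fold it did not see.

The main theorem of Zrnic and Candès [17, Theorem 2] makes two claims. First, the gradient of the cross-prediction loss is asymptotically normal, even if the number of folds grows. Second, with a fixed number of folds, so is a consistent minimizer of that loss. The second claim is the harder one. The individual losses may have kinks, which rules out a Taylor expansion of the sample gradient. Debiasing subtracts one convex function from another, which rules out the usual shortcut for convex objectives.

The proof in [17] therefore follows van der Vaart [14, Theorem 5.23]. That argument needs a uniform linearization of the empirical process [14, Lemma 19.31] and a prior proof of $\sqrt n$-consistency [14, Corollary 5.53]. Both come from a bracketing maximal inequality, proved by chaining, and the second also needs a peeling argument.

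We avoid all of these tools. We regard the linearization error of the loss as one random vector in an $L^p$ space and bound the variance of its average. The same variance bound, with $p=2$, proves the claim about the gradient. The complete proof is in Appendix A. Beyond standard facts about integrals and convergence, it cites only Lindeberg's central limit theorem.

## 2 Problem setup

The data are $n$ i.i.d. copies $(X_i,Y_i)$ of a pair $(X,Y)$ and, independently, $N$ i.i.d. copies $\tilde X_i$ of $X$. The pair $(X,Y)$ itself is independent of the data and the models. The target is an interior minimizer $\theta^*\in\mathbb R^d$ of
$$L(\theta)=\mathbb E\,\ell_\theta(X,Y),$$
with $d$ fixed.

The labeled sample is divided into folds $I_1,\dots,I_K$ of size $n/K$. Running a possibly randomized algorithm on the labeled data outside $I_j$ gives a model $f^{(j)}$. We use only two facts about these models: they have a common law, and $f^{(j)}$ is independent of fold $j$ and the unlabeled sample. Their mean is $\bar f(x)=\mathbb E f^{(1)}(x)$. All of $N$, $K$, $f^{(j)}$ and $\bar f$ may depend on $n$, and limits are taken as $n\to\infty$.

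For a function $g(x,y)$ and a model $f$, write $g^f(x)=g(x,f(x))$. For a function $u(x)$, let
$$D_ju=\frac1N\sum_{i=1}^Nu(\tilde X_i)-\frac Kn\sum_{i\in I_j}u(X_i)$$
be the difference between its averages over the unlabeled sample and over fold $j$. The cross-prediction estimator $\hat\theta^+$ minimizes
$$L^+(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(X_i,Y_i)+\frac1K\sum_{j=1}^KD_j\,\ell_\theta^{f^{(j)}}.\tag{1}$$
The first term on its own is the classical loss.

We write $|\cdot|$ for the Euclidean norm. For a random element $\xi$ of a normed space, $\operatorname{sd}(\xi)=(\mathbb E\|\xi-\mathbb E\xi\|^2)^{1/2}$, and $\operatorname{sd}(\xi\mid f^{(1)})$ is the conditional version. The letter $C$ denotes constants that depend only on $d$.

### 2.1 Related work

**Cross-prediction.** The theorem is due to Zrnic and Candès [17], as is the plan of replacing $f^{(j)}$ by $\bar f$. They justify the replacement with truncated-moment lemmas adapted from Bayle et al. [3]. For the minimizer they follow the fixed-model proof of Angelopoulos, Duchi and Zrnic [2], which relies on the results of [14] mentioned above.

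**Cross-fitting.** Conditioning on the training data and bounding a variance is the standard way to analyze cross-fitting [6], and our treatment of the gradient is an instance of it. Lee and Kim [12] use it for the cross-fitted prediction-powered mean. Chen, Guo and Li [5] treat the mean through the lemmas of [17]. Fava [8] studies cross-fitted averages under weaker stability, where the limiting variance changes. These results concern averages, so they do not face the difficulty posed by the minimizer.

**Convex M-estimation.** For a convex sample objective there are short proofs of asymptotic normality; see Hjort and Pollard [11] and Brunel [4]. That approach suits generalized linear models, where $L^+$ is convex. In general $L^+$ is not convex, even for quantiles.

**Moment inequalities and embeddings.** Both of our tools are classical. The first is Nemirovski's inequality, or the type 2 property of $L^p$, and we give its usual proof by smoothness of the norm [7]. The second is a form of the Garsia–Rodemich–Rumsey inequality [9], or fractional Sobolev embedding, proved by a standard absorption device. Central limit theorems for random continuous functions were obtained from type 2 maps by Zinn [16] and from the inequality of [9] by Heinkel [10]. Sobolev embeddings are also used for smooth likelihood fields [15]. Our last step, comparison with the minimizer of a quadratic, is the familiar one from [13, 14]. Our contribution is to combine these tools in a weighted norm that handles cross-fitting, linearization and the rate with one estimate.

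## 3 Inference for the mean

The mean shows the basic estimate in its simplest form. Here
$$\hat\theta^+=\frac1n\sum_{i=1}^nY_i+\frac1K\sum_{j=1}^KD_jf^{(j)}.$$
Let $\bar\theta$ be the same expression with $\bar f$ in place of every $f^{(j)}$. It is a sum of independent terms.

Given $f^{(j)}$, the quantity $D_j(f^{(j)}-\bar f)$ is a difference of two i.i.d. averages with the same mean, of sizes $N$ and $n/K$. The triangle inequality therefore gives
$$\sqrt n\,\mathbb E|\hat\theta^+-\bar\theta|\le\Big(\sqrt{n/N}+\sqrt K\Big)\,\mathbb E\operatorname{sd}\big(f^{(1)}(X)-\bar f(X)\mid f^{(1)}\big).\tag{2}$$
When $n/N$ is bounded, the stability assumption of [17] says exactly that the right-hand side vanishes. Thus $\hat\theta^+$ inherits Lindeberg's central limit theorem from $\bar\theta$. The general proof applies (2) first to vectors and then to functions.

## 4 Inference for general M-estimation

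The first assumption is equivalent to Assumption 2 of [17], restricted to a single value of $\theta$.

**Assumption 1 (Stability at $\theta$).**
$$\sqrt K\;\mathbb E\operatorname{sd}\big(\nabla\ell_\theta^{f^{(1)}}(X)-\nabla\ell_\theta^{\bar f}(X)\mid f^{(1)}\big)\to0.$$

Regularity is stated informally in [17]. The losses are taken to be differentiable and locally Lipschitz for every possible model, in the sense of [2, Definition A.1]. Because the models change with $n$, we have to say in what sense this holds along the sequence. Define the linearization error
$$R_n(h;z)=\sqrt n\,\big(\ell_{\theta^*+h/\sqrt n}(z)-\ell_{\theta^*}(z)\big)-h^\top\nabla\ell_{\theta^*}(z).$$

**Assumption 2 (Regularity).** The following hold both for $Z_n=(X,Y)$ and for $Z_n=(X,f^{(1)}(X))$.

1. *Lipschitz condition at $\theta$.* Almost surely, the loss at $Z_n$ is differentiable at $\theta$ and $M(Z_n)$-Lipschitz on a fixed closed ball around $\theta$. The sequence $M(Z_n)^2$ is uniformly integrable.
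2. *Differentiability along the sequence.* For each fixed $h\in\mathbb R^d$, $R_n(h;Z_n)\xrightarrow{p}0$.

For a fixed model and $\theta=\theta^*$, this is exactly parts (i) and (ii) of [2, Definition A.1]. For varying models, it holds whenever those two parts hold uniformly over the models. Section 5 shows that they do not suffice if they are only required of each model separately.

As in [17], define
$$\bar V_\theta=\frac nN\operatorname{Var}\big(\nabla\ell^{\bar f}_\theta(X)\big)+\operatorname{Var}\big(\nabla\ell_\theta^{\bar f}(X)-\nabla\ell_\theta(X,Y)\big).$$
The proof in [17] treats the limit of $n/N$ as finite and inverts the limit of $\bar V_\theta$. We state both conditions explicitly.

**Theorem 1 (Cross-prediction CLT [17]).** *Suppose that Assumptions 1 and 2(1) hold at $\theta$, that $n/N$ has a finite limit, and that $\bar V_\theta$ has a nonsingular limit. Then*
$$\sqrt n\,\bar V_\theta^{-1/2}\big(\nabla L^+(\theta)-\nabla L(\theta)\big)\xrightarrow{d}\mathcal N(0,I).\tag{3}$$
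*Suppose that these conditions hold at $\theta=\theta^*$, and also that Assumption 2(2) holds, $H=\nabla^2L(\theta^*)$ is nonsingular, $\hat\theta^+\xrightarrow{p}\theta^*$, and $K$ is constant. Then, with $\bar\Sigma=H^{-1}\bar V_{\theta^*}H^{-1}$,*
$$\sqrt n\,\bar\Sigma^{-1/2}(\hat\theta^+-\theta^*)\xrightarrow{d}\mathcal N(0,I).\tag{4}$$

In (3), $K$ may grow with $n$. There, Assumption 2(1) serves only to verify two facts that the original proof takes for granted: the identity $\nabla L(\theta)=\mathbb E\nabla\ell_\theta(X,Y)$ and Lindeberg's condition. It can be replaced by these two facts at any $\theta$. Given consistent variance estimates, the confidence sets of [17] follow from Theorem 1 by Slutsky's theorem.

The next three examples show what Assumption 2 asks in common cases. They are not needed for the proof.

### 4.1 Example: quantile estimation

The pinball loss is $1$-Lipschitz, and $R_n(h;x,y)=0$ unless $|y-\theta^*|\le|h|/\sqrt n$. Assumption 2 therefore holds at $\theta^*$ if, for instance, $Y$ and $f^{(1)}(X)$ have densities that are bounded near $\theta^*$ uniformly in $n$.

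### 4.2 Example: generalized linear models

Let $\ell_\theta(x,y)=-y\,x^\top\theta+\psi(x^\top\theta)$ with $\psi$ differentiable. This includes linear regression. Then $R_n$ does not depend on $y$, so Assumption 2(2) is automatic. If Assumption 2(1) holds for the true labels and $\mathbb E|YX|^2<\infty$, it holds for the predictions whenever $|f^{(1)}(X)X|^2$ is uniformly integrable.

### 4.3 Example: differentiable convex losses

Suppose that the loss is convex and differentiable in $\theta$ and continuous in $y\in\mathbb R$, and that $f^{(1)}(X)=O_P(1)$. Then Assumption 2(2) is again automatic. Indeed, $h^\top\nabla\ell_{\theta^*}(x,y)$ is both an infimum and a supremum of difference quotients, so it is continuous in $y$. By convexity, $R_n(h;x,y)$ decreases to zero in $n$. For each $x$, Dini's theorem makes this convergence uniform over bounded sets of $y$, which suffices.

## 5 Evaluating the regularity conditions

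We show that neither form of uniformity in Assumption 2 can be dropped. In both examples $N=n$, $K=2$, and the algorithm returns a deterministic model $f_n$, so stability is trivial. Each $f_n$ on its own satisfies all of [2, Definition A.1], and both variances in $\bar V_{\theta^*}$ have positive limits.

**Without uniform integrability.** Let $\ell_\theta(x,y)=(\theta-y)^2/2$. Take $X$ uniform on $[0,1]$, an independent $Y\sim\mathcal N(0,1)$, and $f_n(x)=n\mathbf 1\{x\le n^{-2}\}$. Then $\bar V_\theta\to3$. With probability at least $1-2/n$, every prediction is zero and $L^+$ equals the classical loss. The statistics in (3) and (4) therefore converge to $\mathcal N(0,1/3)$.

**Without differentiability along the sequence.** Take $X$ uniform on $\{-1,1\}$, $Y=1$, $f_n=-n^{-2}$, and
$$\ell_\theta(x,y)=\sqrt{(\theta-xy)^2+y^2}.$$
For $y\ne0$ this loss is smooth, convex and $1$-Lipschitz in $\theta$. We have $\theta^*=0$ and $\nabla\ell_0(x,y)=-x\operatorname{sign}(y)/\sqrt2$, so $\bar V_0=1/2+2=5/2$.

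However, $\ell_\theta(x,f_n)$ is within $\sqrt2\,n^{-2}$ of $|\theta|$, so $L^+$ is uniformly within $2\sqrt2\,n^{-2}$ of the classical loss. The classical loss is convex, is minimized in $[-1,1]$, and has second derivative at least $10^{-3/2}$ on $[-2,2]$. Hence $\hat\theta^+$ is within $O(1/n)$ of the classical estimator, whose asymptotic variance is $1/(2H^2)$. The statistic in (4) therefore converges to $\mathcal N(0,1/5)$.

## A Proofs

### A.1 Two inequalities

The first lemma extends (2) to $L^p$. Euclidean space is the case $p=2$ with counting measure on $d$ points.

**Lemma 1.** *Let $p\ge2$ be an even integer, $\mu$ a finite Borel measure on a Euclidean space, and $\|\cdot\|$ the norm of $L^p(\mu)$. For i.i.d. random elements $\xi_1,\dots,\xi_m$ of $L^p(\mu)$ with $\mathbb E\|\xi_1\|^2<\infty$,*
$$\operatorname{sd}\Big(\frac1m\sum_{i=1}^m\xi_i\Big)\le\sqrt{\frac{p-1}m}\,\operatorname{sd}(\xi_1).\tag{5}$$
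*Consequently, for $L^p(\mu)$-valued functions of the form $u_j(x)=u(x,f^{(j)}(x))$ that are square integrable given $f^{(j)}$,*
$$\mathbb E\Big\|\frac{\sqrt n}K\sum_{j=1}^KD_ju_j\Big\|\le\sqrt{p-1}\,\Big(\sqrt{n/N}+\sqrt K\Big)\,\mathbb E\operatorname{sd}\big(u_1(X)\mid f^{(1)}\big).\tag{6}$$

*Proof.* For $a,b\in L^p(\mu)$, let $A(t)=\int(a+tb)^p\,d\mu$ and $\varphi(t)=A(t)^{2/p}=\|a+tb\|^2$. If $A$ has a zero, then $a$ is a multiple of $b$ and $\varphi''=2\|b\|^2$. Otherwise, $2/p\le1$ and Hölder's inequality give
$$\varphi''\le\tfrac2pA^{2/p-1}A''=2(p-1)A^{2/p-1}\int(a+tb)^{p-2}b^2\,d\mu\le2(p-1)\|b\|^2.$$
In either case,
$$\|a+b\|^2\le\|a\|^2+\varphi'(0)+(p-1)\|b\|^2.$$
Here $\varphi'(0)=2\|a\|^{2-p}\int a^{p-1}b\,d\mu$, read as zero if $a=0$. It is linear in $b$ and at most $2\|a\|\|b\|$ in absolute value.

Take $a=\sum_{i<k}(\xi_i-\mathbb E\xi_i)$ and $b=\xi_k-\mathbb E\xi_k$. By independence, $\varphi'(0)$ has mean zero. Each new term thus adds at most $(p-1)\operatorname{sd}(\xi_1)^2$ to the expected squared norm, which proves (5).

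Given $f^{(j)}$, the two averages in $D_ju_j$ have i.i.d. terms and the same mean. Subtract this mean from both and apply (5) with $m=N$ and $m=n/K$. The triangle inequality and the common law of the models then give (6). ∎

The second lemma is deterministic. Let $B\subset\mathbb R^d$ be a closed ball centered at the origin. For $w:B\to\mathbb R$, define
$$Qw(s,t)=\frac{w(s)-w(t)}{|s-t|}\quad\text{for distinct }s,t\in B,$$
and set $Qw=0$ elsewhere on $\mathbb R^{2d}$. From now on, $\|\cdot\|$ is the norm of $L^p(\mu)$ with
$$p=4d,\qquad d\mu=\frac{ds\,dt}{(1+|s|+|t|)^{p}}.$$
This measure is finite because $p>2d$.

**Lemma 2.** *If $w$ is Lipschitz on $B$ and $w(0)=0$, then*
$$|w(h)|\le C\,(1+|h|^2)\,\|Qw\|\quad\text{for all }h\in B,$$
*where $C$ depends only on $d$.*

*Proof.* Fix $h\ne0$ and let $B'=\{s:|s|\le|h|\}$. Put
$$J=\Big(\iint_{B'\times B'}|Qw|^p\,ds\,dt\Big)^{1/p},\qquad\Lambda=\sup_{a\ne b\in B'}\frac{|w(a)-w(b)|}{|a-b|^{1/2}}.$$
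Then $J\le(1+2|h|)\|Qw\|$, and $\Lambda$ is finite because $w$ is Lipschitz.

Take distinct $a,b\in B'$ and let $\varepsilon=|a-b|$. Shrinking $B'$ toward $a$ and toward $b$ gives two balls inside $B'$, each of diameter $\varepsilon/16$, that contain $a$ and $b$ respectively. The volume of their product is a constant times $\varepsilon^{2d}=\varepsilon^{p/2}$. The product therefore contains a pair $(s,t)$ with $|Qw(s,t)|\le C\varepsilon^{-1/2}J$. Passing from $a$ to $s$ to $t$ to $b$, and using $|s-t|\le2\varepsilon$, we get
$$|w(a)-w(b)|\le2\Lambda(\varepsilon/16)^{1/2}+2\varepsilon\cdot C\varepsilon^{-1/2}J=(\Lambda/2+2CJ)\,\varepsilon^{1/2}.$$
Hence $\Lambda\le\Lambda/2+2CJ$, so $\Lambda\le4CJ$. It follows that
$$|w(h)|\le\Lambda|h|^{1/2}\le4C|h|^{1/2}(1+2|h|)\|Qw\|\le12C(1+|h|^2)\|Qw\|.\qquad∎$$

### A.2 Proof of Theorem 1 (Cross-prediction CLT)

**The gradient.** Write $g=\nabla\ell_\theta$ and $u_j=g^{f^{(j)}}-g^{\bar f}$. By (1),
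$$\sqrt n\big(\nabla L^+(\theta)-\nabla L(\theta)\big)=T_n+\frac{\sqrt n}K\sum_{j=1}^KD_ju_j,$$
where
$$T_n=\sqrt n\,\Big(\frac1N\sum_{i=1}^Ng^{\bar f}(\tilde X_i)+\frac1n\sum_{i=1}^n\big(g(X_i,Y_i)-g^{\bar f}(X_i)\big)-\nabla L(\theta)\Big).$$
The sum over $j$ is $o_P(1)$, by the Euclidean case of (6) and Assumption 1. Dominated convergence gives $\nabla L(\theta)=\mathbb Eg(X,Y)$. So $T_n$ is a centered sum of independent terms, with covariance $\bar V_\theta$.

To check Lindeberg's condition, let $G(x)=\mathbb E\,g(x,f^{(1)}(x))$. The sequence $|G(X)|^2\le\mathbb E[M(X,f^{(1)}(X))^2\mid X]$ is uniformly integrable. By Minkowski's integral inequality,
$$\operatorname{sd}\big(G(X)-g^{\bar f}(X)\big)\le\mathbb E\operatorname{sd}\big(u_1(X)\mid f^{(1)}\big)\to0.$$
After centering, $g^{\bar f}(X)$ and $g(X,Y)-g^{\bar f}(X)$ are therefore uniformly square integrable. Their weights in $T_n$, namely $\sqrt n/N$ and $1/\sqrt n$, tend to zero, and the sum of all squared weights is $n/N+1$, which is bounded. Lindeberg's condition follows. Thus $T_n\xrightarrow{d}\mathcal N(0,\lim\bar V_\theta)$, which proves (3).

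**The minimizer.** Let $\delta$ be the radius of the ball in Assumption 2(1), and take $B=\{h:|h|\le\delta\sqrt n\}$. Put $S_n=\sqrt n\,\nabla L^+(\theta^*)$. Since $\mathbb E\nabla\ell_{\theta^*}(X,Y)=\nabla L(\theta^*)=0$, the definitions of $L^+$ and $R_n$ give the exact identity
$$n\big(L^+(\theta^*+h/\sqrt n)-L^+(\theta^*)\big)=n\big(L(\theta^*+h/\sqrt n)-L(\theta^*)\big)+h^\top S_n+W_n(h)\tag{7}$$
for $h\in B$. Here, with $v_j(x)=R_n(\,\cdot\,;x,f^{(j)}(x))$,
$$W_n=\frac1{\sqrt n}\sum_{i=1}^n\big(R_n(\,\cdot\,;X_i,Y_i)-\mathbb ER_n(\,\cdot\,;X,Y)\big)+\frac{\sqrt n}K\sum_{j=1}^KD_jv_j.$$

*Step 1: one observation.* For either choice of $Z_n$, write $q_n=QR_n(\,\cdot\,;Z_n)$ and $M=M(Z_n)$. Assumption 2 gives $|q_n|\le2M$ and $q_n(s,t)\xrightarrow{p}0$ for each $(s,t)$. For any $c>0$, Jensen's inequality and Fubini's theorem give
$$\mathbb E\|q_n\|^2\le\Big(\int\mathbb E\big[|q_n|^p\mathbf 1\{M\le c\}\big]\,d\mu\Big)^{2/p}+C\,\mathbb E\big[M^2\mathbf 1\{M>c\}\big].$$
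The first term tends to zero by bounded convergence. The second is small for large $c$, uniformly in $n$. Hence $\mathbb E\|q_n\|^2\to0$.

*Step 2: the whole sample.* The map $Q$ is linear, so we can apply (5) to the first sum in $QW_n$ and (6) to the second. In each case the standard deviation term on the right is at most $2(\mathbb E\|q_n\|^2)^{1/2}$. Since $K$ and $n/N$ are bounded, Step 1 gives $\mathbb E\|QW_n\|\to0$. The function $W_n$ is Lipschitz on $B$ and vanishes at the origin, so Lemma 2 yields
$$\sup_{h\in B}\frac{|W_n(h)|}{1+|h|^2}\xrightarrow{p}0.\tag{8}$$

*Step 3: comparing two points.* Let $\hat h=\sqrt n(\hat\theta^+-\theta^*)$ and $h_0=-H^{-1}S_n$. Consistency gives $\hat h=o_P(\sqrt n)$, and (3) gives $h_0=O_P(1)$. Both points therefore lie in $B$ with probability tending to one. Insert (8) and the expansion $L(\theta^*+t)-L(\theta^*)=\frac12t^\top Ht+o(|t|^2)$ into (7), and complete the square. For $h\in\{\hat h,h_0\}$, the left-hand side of (7) equals
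$$\tfrac12(h-h_0)^\top H(h-h_0)-\tfrac12h_0^\top Hh_0+o_P(1)\,(1+|h|^2).$$
Its value at $\hat h$ is at most its value at $h_0$, because $\hat\theta^+$ minimizes $L^+$. With $e=\hat h-h_0$, this says
$$\tfrac12e^\top He\le o_P(1)\,(1+|\hat h|^2+|h_0|^2)\le o_P(1)\,(1+|e|^2).$$
A nonsingular Hessian at a minimum is positive definite, so $|e|^2/(1+|e|^2)\xrightarrow{p}0$, and hence $e\xrightarrow{p}0$. That is,
$$\sqrt n(\hat\theta^+-\theta^*)=-H^{-1}S_n+o_P(1).$$
By (3), the right-hand side converges in distribution to $\mathcal N(0,\lim\bar\Sigma)$, which proves (4). ∎
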